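# Instance-Optimal Parallel Joins: A Dichotomy under the One-Cycle versus Two-Cycles Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A massively parallel join algorithm is *instance-optimal* if, on every input, its load is within a constant factor of the least load possible on that input. Hu and Yi gave such an algorithm for r-hierarchical joins and left open whether any other join has one.

Assuming the one-cycle versus two-cycles conjecture, we settle this question for all joins, acyclic or cyclic. A join has a constant-round, tuple-based, instance-optimal algorithm if and only if it is r-hierarchical. For every other join, each such algorithm with a constant number $q$ of rounds on $p$ servers loses a factor of $p^{2^{-O(q)}}$. The loss occurs even with free local computation, and on instances that can be solved with linear load.

We also give an unconditional algorithm for every acyclic join. In $O(\log \ell)$ rounds, it comes within a factor $\tilde O(\mathrm{IN}^{1/\ell})$ of the best placement that broadcasts some relations and partitions the others, provided that the input size satisfies $\mathrm{IN}\ge p^{1+\epsilon}$. Under the conjecture, and for inputs of size polynomial in $p$, this tradeoff between rounds and load is optimal for every acyclic join that is not r-hierarchical.

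## 1 Introduction

A *join* is a hypergraph $\mathcal Q=(\mathcal V,\mathcal E)$ whose vertices are attributes and whose $m$ hyperedges are relation schemas. An *instance* $\mathcal R$ gives a set of tuples $R(e)$ for each $e\in\mathcal E$. A *join result* is a choice of one tuple per relation such that the chosen tuples agree on shared attributes. We write $\mathrm{IN}$ for the number of tuples and $\mathrm{OUT}$ for the number of join results. The join is fixed, so hidden constants may depend on it. The notation $\tilde O$ hides factors polylogarithmic in $\mathrm{IN}$.

### 1.1 The model of computation

We use the massively parallel computation (MPC) model in the form adopted by Hu and Yi [14]. The input is spread evenly over $p$ servers, and $\mathrm{IN}\ge p^{1+\epsilon}$ for a constant $\epsilon>0$. The servers exchange messages in rounds, and local computation is free. The *load* is the largest volume that a server receives in one round. A tuple or an $O(\log \mathrm{IN})$-bit word counts as one unit. By convention, the load is at least $\lceil \mathrm{IN}/p\rceil$.

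All join algorithms in this paper are *tuple-based*: a server may emit a join result only if it holds copies of the $m$ tuples in it. A result may be emitted more than once. Servers may also exchange arbitrary messages and use them in any way to route tuples.

Algorithms may use shared randomness. An algorithm *has load $L$ on $\mathcal R$* if, for every even initial distribution, with probability at least $1/2$ it emits all results and no server receives more than $L$ units in a round.

### 1.2 Instance optimality

A *placement* of $\mathcal R$ is a family of $p$ sets of tuples such that every tuple belongs to some set and every join result is contained in some set. Let $\mathrm{OPT}(p,\mathcal R)$ be the minimum, over all placements, of the size of the largest set.

Every $q$-round algorithm has load at least $\mathrm{OPT}/(q+1)$. Conversely, for each $\mathcal R$ there is a two-round algorithm that is correct on all inputs and has load $\mathrm{OPT}$ on $\mathcal R$. A server that sees a tuple outside $\mathcal R$ alerts the others, and in that case all data goes to one server. Otherwise the tuples follow an optimal placement of $\mathcal R$.

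We therefore define the *ratio* of an algorithm on $\mathcal R$ as its load divided by $\mathrm{OPT}(p,\mathcal R)$. A constant-round algorithm is *instance-optimal* exactly when its ratio is $O(1)$ on all instances.

One kind of placement is especially simple. A *co-partitioning* broadcasts the relations in some set $F\subsetneq\mathcal E$. It splits the remaining tuples into $p$ disjoint groups, so that the non-broadcast tuples of each result lie in one group. Its cost is $\sum_{e\in F}|R(e)|$ plus the size of the largest group. Writing $L_{\rm part}(p,\mathcal R)$ for the least such cost, we have
$$\mathrm{IN}/p\le \mathrm{OPT}\le L_{\rm part}.$$

### 1.3 Join algorithms in the MPC model

A join is *acyclic* if it has a *join tree*, that is, a tree on $\mathcal E$ in which the hyperedges containing any one attribute are connected. It is *hierarchical* if, for any two attributes, the sets of hyperedges containing them are nested or disjoint. It is *r-hierarchical* if its inclusion-maximal hyperedges form a hierarchical join. The line-3 join $R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)$ and the triangle join are not r-hierarchical.

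Hu and Yi proved the following two results, both with $O(1)$ rounds.

- Every r-hierarchical join has an instance-optimal algorithm [14, Theorem 3].
- Every acyclic join can be computed with load $O\big((\mathrm{IN}+\sqrt{\mathrm{IN}\cdot\mathrm{OUT}})/p\big)$ [14, Theorem 7].

The first result matches an explicit per-instance lower bound. They showed that this particular bound is unattainable for the other acyclic joins. As they point out, an instance-optimal algorithm could still exist and match a larger bound.

A counting argument, which limits the number of results that one server can emit, cannot decide this question. It gives a lower bound on $\mathrm{OPT}$ itself. To rule out instance optimality, one must show that a good placement exists but cannot be found.

Superconstant round lower bounds for general MPC algorithms face barriers from circuit complexity [18]. We rely on the standard hardness assumption of the area [10, 17, 18], in the following form.

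**Conjecture 1 (one cycle versus two cycles).** *For every $\delta\in(0,1)$ there are $\eta,a>0$ such that the following holds for all large even $\nu$. A randomized MPC algorithm with load $\nu^\delta$ and at most $\nu^{1-\delta+\eta}$ servers needs at least $a\log\nu$ rounds to distinguish one cycle of length $\nu$ from two cycles of length $\nu/2$ with error probability at most $1/\nu$.*

The conjecture is usually made for polynomially many servers, with their memory and outgoing messages also bounded. That version implies ours, since a server can copy its state to one helper per destination.

### 1.4 Our results

Our main result is the following.

**Theorem 1.** *Assume Conjecture 1. A join has a constant-round tuple-based instance-optimal algorithm if and only if it is r-hierarchical.*

*Moreover, let $\mathcal Q$ be any other join, and let $c>1$ and $q\ge1$ be constants. For all large $p$, every $q$-round tuple-based algorithm for $\mathcal Q$ has ratio $\Omega(p^{\gamma})$ on some instance with $\mathrm{IN}=\Theta(p^c)$ and $L_{\rm part}=O(\mathrm{IN}/p)$. Here $\gamma=2^{-Cq}$, and $C$ depends only on $\mathcal Q$ and $c$.*

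Thus there is no middle ground for constant-round algorithms. If a join does not admit ratio $O(1)$, it does not admit ratio $p^{o(1)}$ either. Table 1 lists the other results.

| Joins | Quantity | Bound | Source |
|---|---|---|---|
| r-hierarchical | ratio in $O(1)$ rounds | $O(1)$ | [14] |
| all others | ratio in $q=O(1)$ rounds | at least $p^{2^{-O(q)}}$ | Theorem 1 |
| acyclic, not r-hierarchical | best ratio in $q$ rounds when $\mathrm{OUT}=O(T\cdot\mathrm{IN})$, $1\le T\le p^{\gamma}$ | $\Theta(\sqrt T)$ | Corollary 1 |
| acyclic, not r-hierarchical | rounds for load $\tilde O(p^{1/\ell})\cdot L_{\rm part}$, $2\le\ell\le\frac{\log p}{\log\log p}$ | $\Theta(\log\ell)$ | Corollary 2 |

*Table 1: Results for tuple-based algorithms and $\mathrm{IN}=\Theta(p^c)$. All lower bounds assume Conjecture 1. In the third row, $q$ is any sufficiently large constant.*

**Lower bounds.** The hard instance encodes many randomly renamed copies of a graph with high degree and no short cycles. Keeping each copy on one server gives linear load. An algorithm that comes close to this load must place distant vertices of the same copy together.

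We use such an algorithm to compose many permutations at once, and this reduction is unconditional (Lemma 4). Composing $k$ permutations is the line-$k$ join on matchings. So an instance-optimal algorithm for a single non-r-hierarchical join would compute these line joins, for every constant $k$, in a number of rounds independent of $k$.

**An algorithm.** The exponent $\gamma$ decays exponentially with the number of rounds. For acyclic joins, this decay is unavoidable on the instances of Theorem 1. We give an algorithm with $O(\log\ell)$ rounds and load $O(L_{\rm part})+\tilde O(\mathrm{IN}^{1+1/\ell}/p)$ (Theorem 3). Its guarantee is relative to $L_{\rm part}$, which can be much larger than $\mathrm{OPT}$.

### 1.5 Other related results

Most later work on MPC joins concerns the worst case. The optimal load is known for acyclic joins [12] and, up to polylogarithmic factors, for binary relations [15]. Frisk, Fan and Koutris [9] give the best published bound that we know for general joins. Beame, Koutris and Suciu [4] prove that the line-$k$ join needs $\Omega(\log k)$ rounds on matchings in a model with restricted routing. These results do not separate the load of an algorithm from $\mathrm{OPT}$.

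Our reduction borrows from Ghaffari, Kuhn and Uitto [10] the idea of laying a graph along a path, one distance layer at a time. Their lower bounds apply to component-stable algorithms (see also [8]). Join algorithms that balance load across the whole input need not be component-stable. We instead randomize the instance, using graph lifts [1] and a rerandomization of permutation products in the style of Kilian [16]. The final cycle-shrinking step is standard; see [5].

Our algorithm uses region growing [3], minimum-rank labels [7], and graph exponentiation with doubly exponential contraction [2, 5]. Biswas et al. [6] obtain related round bounds for spanners. Our new ingredient is a branching scheme that produces $\Omega(\ell)$ nested neighborhoods in $O(\log\ell)$ rounds.

## 2 MPC Primitives

The following operations on $N\ge p^{1+\epsilon}$ items take $O(1)$ rounds and load $O(N/p)$ [11, 13, 14].

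**Sorting and prefix sums.** These also let us remove duplicates and spread items evenly.

**Sum-by-key.** For each key, combine its values with an associative operator, such as sum or minimum.

**Multi-search.** Each item retrieves the record with its key from a table.

**Removing dangling tuples.** For an acyclic join, delete all tuples that occur in no result.

We also use the fact that a binary join whose input and output have size at most $N$ can be materialized within the same bounds [13].

Sum-by-key and multi-search let every node of a graph find the minimum of the values held by its neighbors. Repeating this step finds the minimum within any constant distance.

## 3 Joins That Are Not r-Hierarchical

This section proves the following quantitative form of the lower bound.

**Theorem 2.** *Assume Conjecture 1. Let $\mathcal Q$ be a join that is not r-hierarchical, and let $c>1$. There is a constant $C$ such that the following holds for all large $p$ and all integers $q\ge1$ and $\Delta\ge2$ with $\Delta^{2^{Cq}}\le p$.*

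*Every $q$-round tuple-based algorithm has load $\Omega\big(\frac{\Delta}{q}\cdot\frac{\mathrm{IN}}p\big)$ on some instance with $\mathrm{IN}=\Theta(p^c)$ and $L_{\rm part}=O(\mathrm{IN}/p)$. If $\mathcal Q$ is acyclic, this instance has $\mathrm{OUT}=\Theta(\Delta^2\cdot\mathrm{IN})$.*

### 3.1 Embedding a graph in a join

We first show that computing any such join requires covering the edges of a graph by vertex sets.

**Lemma 1.** *Let $\mathcal Q$ be a join that is not r-hierarchical, and let $\Delta\ge2$. There is a set $W$ with $|W|\le\Delta^m$ such that every bipartite graph $G$ with all degrees between $1$ and $\Delta$ has an instance $\mathcal R(G)$ with the following properties.*

*(a) $|V(G)|\,|W|\le \mathrm{IN}\le m\,|V(G)|\,|W|$.*

*(b) There are distinct tuples $t(v,w)$, for $v\in V(G)$ and $w\in W$, such that for every edge $uv$ and every $w$, some join result contains both $t(u,w)$ and $t(v,w)$.*

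*(c) If $G$ consists of $n\ge p$ disjoint copies of one bipartite graph, then $L_{\rm part}=O(\mathrm{IN}/p)$.*

*(d) $\mathcal R(G)$ is the union, over the edges of $G$, of sets of at most $m\Delta^{m+1}$ tuples, each set depending only on the names of the edge's endpoints.*

*(e) If $\mathcal Q$ is acyclic, then $|W|=\Delta$ and $\mathrm{OUT}=\Delta^2|E(G)|$.*

*Proof.* In each case below we define a set of assignments to all the attributes, and let $R(e)$ be its projection on $e$. Two attributes $x$ and $y$ hold the left and right endpoints of an edge of $G$. Property (d) is immediate from the constructions.

**Case (1): $\mathcal Q$ is acyclic.** By [14, Lemma 2], there are four attributes $x',x,y,y'$ such that two of them share a hyperedge if and only if they are consecutive in this order. Let $W=[\Delta]$. For every edge $uv$ and all $w,w'\in W$, take the assignment
$$(x',x,y,y')=(w,u,v,w'),$$
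with every other attribute equal to a fixed constant.

A hyperedge meets these four attributes in at most two consecutive ones. So each relation has at most $\Delta|V(G)|$ tuples, and a relation with neither $x$ nor $y$ has at most $\Delta$. The join results correspond exactly to the chosen assignments, which gives (e).

Fix one hyperedge containing $x',x$ and one containing $y,y'$. For a left vertex $u$, let $t(u,w)$ be the tuple of the first with $(x',x)=(w,u)$. For a right vertex $v$, let $t(v,w)$ be the tuple of the second with $(y,y')=(v,w)$. This gives (a) and (b).

**Case (2): $\mathcal Q$ is cyclic.** The maximal hyperedges do not form a hierarchical join. Hence there are attributes $x,y$ such that:

- the set $\mathcal M$ of maximal hyperedges containing both $x$ and $y$ is nonempty;
- some maximal hyperedge $e_x$ contains $x$ but not $y$;
- some maximal hyperedge $e_y$ contains $y$ but not $x$.

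Let $W=[\Delta]^{\mathcal M}$. For every edge $uv$ and every $w\in W$, set $x=u$ and $y=v$, and give each other attribute $z$ the value
$$(w_f: f\in\mathcal M,\ z\notin f).$$

For each $f\in\mathcal M$, maximality gives an attribute in $e_x\setminus f$, and its value contains $w_f$. So the projection on $e_x$ determines $(u,w)$, and we call it $t(u,w)$. Define $t(v,w)$ from $e_y$ in the same way. This proves (b) and the lower bound in (a).

A hyperedge containing both $x$ and $y$ lies inside some $f\in\mathcal M$, so its tuples do not depend on $w_f$. Its relation has at most $|E(G)|\,|W|/\Delta\le|V(G)|\,|W|$ tuples. A relation with exactly one of $x,y$ has at most $|V(G)|\,|W|$ tuples, and a relation with neither has at most $|W|$. This proves (a).

It remains to prove (c), in both cases. Broadcast the relations with neither $x$ nor $y$. Each has at most $|W|\le\mathrm{IN}/p$ tuples. Every other tuple belongs to one copy of the graph, through its value on $x$ or $y$. In a join result, the values of $x$ and $y$ form an edge, so all its non-broadcast tuples belong to the same copy. Putting at most $\lceil n/p\rceil$ copies in each group gives groups of size at most $2\,\mathrm{IN}/p$. ∎

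### 3.2 The hard instances

We need the standard greedy construction of graphs with no short cycles.

**Lemma 2.** *For all $\Delta,k\ge2$ there is a bipartite graph $B$ with all degrees between $1$ and $\Delta$, no cycle of length at most $2k$, $s\le4\Delta^{2k}$ vertices, and $g\ge s\Delta/4$ edges.*

*Proof.* Take two sides of $2\Delta^{2k}$ vertices each. Add edges between them for as long as the degree bound and the cycle condition permit.

Fewer than $\Delta^{2k}$ vertices lie within distance $2k-1$ of any vertex. So if more than half of each side had degree below $\Delta$, another edge could be added. Thus at least half of one side has degree $\Delta$, and $g\ge\Delta^{2k+1}$. Finally, delete the isolated vertices. ∎

Fix such a graph $B$ and an integer $n\ge2$. For each $z\in V(B)$, choose an independent uniformly random permutation $\rho_z$ of $[n]$, and write $z_i=(z,\rho_z(i))$. The *scrambled graph* $G$ has vertex set $V(B)\times[n]$ and edges
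$$z_iz'_i\qquad (zz'\in E(B),\ i\in[n]).$$
We call $\{z_i:z\in V(B)\}$ *copy $i$*. All the instances $\mathcal R(G)$ have the same size $\mathrm{IN}$.

Replacing every $\rho_z$ by $\rho_z\circ\pi$, for one permutation $\pi$, changes neither $G$ nor the distribution of the $\rho_z$. So, conditioned on $G$, the copies are numbered in a uniformly random order.

Suppose that a $q$-round algorithm $\mathcal A$ has load $L$ on every $\mathcal R(G)$, where
$$L\le\frac{\Delta}{16m(q+1)}\cdot\frac{\mathrm{IN}}p.\tag{1}$$
A *trial* is the following experiment, in which all random choices are fresh.

1. Draw $G$, distribute $\mathcal R(G)$ over the $p$ servers in sorted order, and run $\mathcal A$. If some round would exceed load $L$, stop just before it.
2. Choose $w\in W$ uniformly. Let $S_j$ be the set of vertices $v$ for which server $j$ has held $t(v,w)$, initially or later.
3. Give each vertex a *label*, chosen uniformly among the indices $j$ for which $S_j$ contains it.
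4. Choose $(u,v)$ uniformly among the ordered pairs of vertices at distance exactly $k$ in $B$.

Since $L\ge\mathrm{IN}/p$, inequality (1) forces $\Delta\ge16m(q+1)$. Hence $g>s$, so $B$ has a cycle. Every path with $k$ edges in $B$ is a shortest path, because otherwise $B$ would have a cycle of length less than $2k$. Thus every cycle of $B$ contains two vertices at distance exactly $k$, and step 4 is well defined.

**Lemma 3.** *In a trial, for all $i\ne i'$ in $[n]$,*
$$\Pr[u_i\text{ and }v_i\text{ have the same label}]\ge\frac1{4s^2g^2},$$
$$\Pr[u_i\text{ and }v_{i'}\text{ have the same label}]\le\frac{(q+1)L}{n-1}.$$

*Proof.* The run depends on the permutations $\rho_z$ only through $G$. So the numbering of the copies remains uniform after we also condition on the run, on $w$, on the labels and on $(u,v)$.

A server holds at most $(q+1)L$ tuples during the run. Hence at most $(q+1)L$ vertices share a label with $u_i$. Given $u_i$, the vertex $v_{i'}$ is equally likely to be in any of the other $n-1$ copies. This proves the second inequality.

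For the first, let $X_i=\sum_j|S_j\cap\text{copy }i|$. The tuples $t(\cdot,\cdot)$ are distinct, so the expectation of $\sum_j|S_j|$ over $w$ is at most $p(q+1)L/|W|$. By symmetry, inequality (1) and Lemma 1(a),
$$\mathbb E[X_i]\le\frac{p(q+1)L}{n|W|}\le\frac{\Delta\cdot\mathrm{IN}}{16mn|W|}\le\frac{\Delta s}{16}\le\frac g4.$$
Markov's inequality gives $\Pr[X_i\ge g]\le1/4$. So with probability at least $1/4$, the run emits all results and $X_i<g$.

Suppose this happens. By Lemma 1(b), each of the $g$ edges of copy $i$ has both endpoints in some $S_j$. Since $X_i<g$, for some $j$ the set $S_j\cap\text{copy }i$ spans more edges than it has vertices. It therefore contains a cycle, and hence two vertices at distance exactly $k$.

The pair $(u,v)$ is independent of the run, so it corresponds to these two vertices with probability at least $1/s^2$. Each of the two lies in fewer than $g$ of the sets, so both receive label $j$ with probability at least $1/g^2$. ∎

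### 3.3 Composing permutations

By Lemma 3, the labels reveal which distant vertices lie in the same copy. We now arrange for this information to encode a product of permutations. Permutations are given and returned as tables of pairs. The next lemma does not use Conjecture 1.

**Lemma 4.** *Fix a join $\mathcal Q$ that is not r-hierarchical, $c>1$ and $\eta>0$, and let $\delta=1-\frac1{2c}$. There is $\theta>0$ such that the following holds for all large $p$.*

*Let $\Delta,k\ge2$ satisfy $\Delta^k\le p^\theta$, and set $n=\lceil p^c/(s|W|)\rceil$. Then $n\ge p$ and $\mathrm{IN}=\Theta(p^c)$. If a $q$-round algorithm satisfies (1) on every $\mathcal R(G)$, then any $k$ permutations of $[n]$ can be composed in $O(q)$ rounds, with load $o(n^\delta)$, on $o(n^{1-\delta+\eta})$ servers, and with error probability at most $2/n^2$.*

*The hidden constants and rates do not depend on $k$, $\Delta$ or $q$.*

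*Proof.* Throughout the proof, the constants in $O(\theta)$ depend only on $\mathcal Q$ and $c$. Each of $s$, $g$, $|W|$, $k$ and $\Delta$ is at most $p^{O(\theta)}$. Lemma 1(a) and (1) give
$$\mathrm{IN}=\Theta(p^c),\qquad p^{c-O(\theta)}\le n\le p^c,\qquad (q+1)L\le p^{c-1+O(\theta)}.$$
For small $\theta$, we have $n\ge p$. The two bounds in Lemma 3 then satisfy
$$\alpha:=\frac1{4s^2g^2}\ge p^{-O(\theta)},\qquad \beta:=\frac{(q+1)L}{n-1}\le p^{-1/2}.$$

Let $\pi_1,\dots,\pi_k$ be the input. Write $\sigma_j=\pi_j\circ\dots\circ\pi_1$, with $\sigma_0$ the identity. We must compute $\sigma_k$.

**Step (1): Building a scrambled graph.** Choose the pair $(u,v)$ of a trial first, and set
$$\phi(z)=\min\{\mathrm{dist}_B(u,z),\,k\}.$$
Then $\phi(u)=0$ and $\phi(v)=k$, and $\phi$ changes by at most one along an edge. Draw independent uniform permutations $\mu_z$ of $[n]$, for $z\in V(B)$, from the shared randomness.

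For every edge $zz'$ of $B$ with $\phi(z)\le\phi(z')$, and every $i\in[n]$, connect $(z,\mu_z(i))$ to
$$\begin{cases}\big(z',\mu_{z'}(i)\big)&\text{if }\phi(z')=\phi(z),\\[2pt] \big(z',\mu_{z'}(\pi_{\phi(z')}(i))\big)&\text{if }\phi(z')=\phi(z)+1.\end{cases}$$
Each edge is computed from at most one entry of the input.

The result is exactly the scrambled graph with
$$\rho_z=\mu_z\circ\sigma_{\phi(z)}.$$
For every input and every $(u,v)$, these permutations are independent and uniform. So the graph, the numbering of its copies and the pair $(u,v)$ have the same joint distribution as in a trial.

**Step (2): Running the trial.** Build $\mathcal R(G)$ and complete the trial. The *left label* of $i\in[n]$ is the label of $(u,\mu_u(i))$, which is the vertex $u_i$. The *right label* of $i'\in[n]$ is the label of $(v,\mu_v(i'))$, which is the vertex $v_{\sigma_k^{-1}(i')}$.

By Lemma 3, these two labels agree with probability at least $\alpha$ if $i'=\sigma_k(i)$, and with probability at most $\beta$ otherwise.

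**Step (3): Matching.** Let $d=\lceil10c\rceil$ and $T=\lceil3\alpha^{-d}\ln n\rceil$. Then $T\le p^{O(\theta)}\le n$ for small $\theta$. Run $T$ batches of $d$ independent trials, all in parallel. Report the pair $(i,i')$ if, in some batch, the $d$ left labels of $i$ equal the corresponding $d$ right labels of $i'$.

A correct pair is missed with probability at most $(1-\alpha^d)^T\le n^{-3}$. An incorrect pair matches in a given batch with probability at most $\beta^d\le n^{-5}$. So the total error probability is at most
$$n\cdot n^{-3}+Tn^2\cdot n^{-5}\le2/n^2.$$
When no incorrect pair matches, one multi-search finds all the pairs. Its key consists of the batch number and the $d$ labels.

It remains to bound the resources. Spread the input evenly. By Lemma 1(d), the instances of all the trials can then be generated locally, and sorted to remove duplicates. Their total volume is at most $p^{c+O(\theta)}$.

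There are $Tdp$ simulated servers, and each receives at most $(q+1)L$ units in all. Their total volume is also at most $p^{c+O(\theta)}$. For small $\theta$, this is at most $n^{1+\eta/2}$. Also $(q+1)L\le n^\delta/\log n$, because $n^\delta\ge p^{c-1/2-O(\theta)}$. We can therefore host everything on $O(n^{1-\delta+\eta/2}\log n)$ servers with load $O(n^\delta/\log n)$.

Before each simulated round, we enforce the stopping rule. First sum the volume that the trial is about to send, and stop it if the sum exceeds $pL$. Otherwise, use sum-by-key to check the volume at each destination. Each primitive takes $O(1)$ rounds, so the whole computation takes $O(q)$ rounds. ∎

### 3.4 The dichotomy

*Proof of Theorem 2.* Take $\eta$ and $a$ from Conjecture 1 for $\delta=1-\frac1{2c}$, and take $\theta$ from Lemma 4. Let $k\ge2$ satisfy $\Delta^k\le p^\theta$, and suppose that a $q$-round algorithm satisfies (1) on every $\mathcal R(G)$. We use it to solve the cycle problem on $\nu=2\lfloor n/4\rfloor$ vertices.

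Number the $2\nu\le n$ directed versions of the input edges by sorting. Let $\pi$ map a directed edge to the next one along its cycle, and let it fix the unused elements of $[n]$. Then $\pi^{\nu/2}$ is the identity if and only if the input consists of two cycles.

Compute $\pi^{\nu/2}$ from the base-$k$ digits of $\nu/2$. For each digit $b$, starting with the most significant, replace the current permutation $\sigma$ by $\sigma^k\circ\pi^b$. This takes two calls to Lemma 4 per digit.

Since $k\le\nu$, the number of rounds is at most $C_1q\log\nu/\log k$, for a constant $C_1$ independent of $k$, $\Delta$ and $q$. The error probability is $O(n^{-2}\log n)\le1/\nu$. The load and the number of servers are within the limits of Conjecture 1. Hence
$$\log k\le C_1q/a.$$

Now fix an integer $C_2>C_1/a$ and set $k=2^{C_2q}$. Choose $C$ so that $2^{Cq}\ge k/\theta$ for all $q\ge1$. The hypothesis $\Delta^{2^{Cq}}\le p$ gives $\Delta^k\le p^\theta$, but $\log k>C_1q/a$. So every $q$-round algorithm violates (1) on some $\mathcal R(G)$.

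This instance has $\mathrm{IN}=\Theta(p^c)$, and Lemma 1(c) gives $L_{\rm part}=O(\mathrm{IN}/p)$. If $\mathcal Q$ is acyclic, then $\mathrm{IN}=\Theta(ns\Delta)$ and $g=\Theta(s\Delta)$, so $\mathrm{OUT}=\Delta^2ng=\Theta(\Delta^2\cdot\mathrm{IN})$. ∎

*Proof of Theorem 1.* For r-hierarchical joins, use [14, Theorem 3]. For any other join, apply Theorem 2 with $\Delta=\lfloor p^{\gamma}\rfloor$, where $\gamma=2^{-Cq}$, and recall that $\mathrm{OPT}\le L_{\rm part}$. ∎

When the output is moderately larger than the input, the lower bound is tight.

**Corollary 1.** *Assume Conjecture 1. Let $\mathcal Q$ be acyclic but not r-hierarchical, let $c>1$, and let $q$ be a sufficiently large constant. Let $1\le T\le p^\gamma$, with $\gamma$ as in Theorem 1. On instances with $\mathrm{IN}=\Theta(p^c)$ and $\mathrm{OUT}=O(T\cdot\mathrm{IN})$, the best ratio that a $q$-round tuple-based algorithm can guarantee is $\Theta(\sqrt T)$.*

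*Proof.* The algorithm of [14, Theorem 7] has load $O(\sqrt T\cdot\mathrm{IN}/p)$, and $\mathrm{OPT}\ge\mathrm{IN}/p$. For the lower bound, apply Theorem 2 with $\Delta=\max\{2,\lfloor\sqrt T\rfloor\}$. ∎

## 4 An Algorithm for Acyclic Joins

We now show how to compete with the best co-partitioning. The algorithm does not rely on any conjecture. In this section, "with high probability" means with probability $1-\mathrm{IN}^{-\omega(1)}$.

### 4.1 From a join to a graph

Remove the dangling tuples and fix a join tree. For $F\subsetneq\mathcal E$, let $\mathcal T_F$ be the smallest subtree that contains $\mathcal E\setminus F$. We define a graph $H_F$ with two kinds of nodes.

- There is a *tuple node* for every tuple of every relation in $\mathcal T_F$.
- There is a *value node* for every edge $\{e,e'\}$ of $\mathcal T_F$ and every value in $\pi_{e\cap e'}R(e)$. It is adjacent to the tuples of $R(e)$ and $R(e')$ that have this value.

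The graph has $O(\mathrm{IN})$ nodes and edges. The nodes used by a join result induce a connected subgraph of diameter at most $h:=2m$.

**Lemma 5.** *If an optimal co-partitioning broadcasts $F$, then every connected component of $H_F$ has at most $L_{\rm part}$ tuple nodes.*

*Proof.* If $\mathcal T_F$ has no edge, the components are single nodes. Otherwise, note that each result has a well-defined group, namely the group of its non-broadcast tuples.

Consider two results that use the same value node, on a tree edge $\{e,e'\}$. Cut the join tree at this edge. Taking the first result on one side and the second on the other gives a third result. By the minimality of $\mathcal T_F$, each side contains a relation outside $F$. So the third result shares a non-broadcast tuple with each of the first two, and all three have the same group.

Thus each value node determines a group. Every tuple node is used by some result, and that result uses all the value nodes adjacent to it. So the group is constant on each component. A component therefore contains only broadcast tuples and tuples of one group. ∎

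We cannot afford to compute these components. It is enough to give each node a short list of *anchors* from its own component, in such a way that the nodes of each result have a common anchor.

### 4.2 Computing anchors

Let $H$ be a graph with at most $N$ nodes and at most $N$ edges, where $N=\Theta(\mathrm{IN})$, and let $2\le\ell\le\log\mathrm{IN}$ be an integer. In any graph, call a nonempty set of nodes a *target* if it induces a connected subgraph of diameter at most $h$. Set
$$\lambda=N^{1/(2\ell)},\qquad D_0=\max\{\lambda^{1/3},\log^4N\},\qquad D_{j+1}=D_j^{7/6}.$$
Let $J$ be the least index with $D_J>N$, and let $I$ be the least integer with $2^I>4\ell$. Both are $O(\log\ell)$.

Let $A_0$ be the set of nodes of $H$. Obtain $A_{j+1}$ by keeping each node of $A_j$ independently with probability $D_j^{-1/2}$. By induction,
$$\mathbb E|A_j|\le N(D_0/D_j)^3.\tag{2}$$

**Step (1): Building a tree of graphs.** Each graph in the tree is simple and has a *level* $j$, and its nodes belong to $A_j$. A node is *heavy* if its degree is at least $D_j$, and *light* otherwise. The root is $H$, at level $0$. A graph $G$ at level $j$ has up to two children.

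- Its *cube* has level $j$. It keeps the light nodes, and connects two of them if they are within distance $3$ in the subgraph induced by the light nodes.
- Its *contraction* has level $j+1$, and exists only if $j<J$. The *leader* of a node is the smallest node of $A_{j+1}$ within distance $2h+1$ of it in $G$, if there is one. Delete the nodes with no leader, replace each remaining node by its leader, and remove loops and repeated edges.

A graph is a leaf once the path to it from the root has taken $I$ cubes. The tree has depth at most $I+J$, so it contains $\ell^{O(1)}=\tilde O(1)$ graphs. In each of them, adjacent nodes lie in the same component of $H$.

A graph at level $j$ is determined by $A_0,\dots,A_j$. So a given heavy node has no neighbor in $A_{j+1}$ with probability at most $\exp(-\sqrt{D_j})\le\exp(-\log^2N)$. We assume from now on that this never happens.

Next we bound the sizes of the graphs. Contraction does not increase the number of edges. A cube is computed by listing the walks of length at most $3$ through light nodes, which takes two binary joins. There are $O(\min\{|A_j|D_j^3,\,|A_j|^4\})$ such walks.

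By the Chernoff bound, $|A_j|\le2\max\{\mathbb E|A_j|,\log^2N\}$ with high probability. By (2), the number of walks is then $\tilde O(ND_0^3)=\tilde O(\lambda N)$. So the whole tree is built in $O(\log\ell)$ rounds with load $\tilde O(\lambda N/p)$.

**Step (2): Defining nested sets.** Fix a *branch*, that is, a path from the root to a leaf. We define sets $\Gamma_i(u)$ for the nodes $u$ of each graph $G$ on the branch, working upward from the leaf. The algorithm never stores these sets.

At the leaf, there is one set per node, $\Gamma_0(u)=\{u\}$. At any other graph, let $\Gamma'_i$ denote the sets of its child on the branch. We take these to be empty for nodes that are not in the child.

- If the child is the contraction, let $\Gamma_i(u)=\Gamma'_i(\text{leader of }u)$. This set is empty if $u$ has no leader.
- If the child is the cube, let
$$\Gamma_{2i}(u)=\Gamma'_i(u),\qquad \Gamma_{2i+1}(u)=\bigcup_{z:\ \mathrm{dist}_G(u,z)\le h}\Gamma'_i(z).$$

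Each cube doubles the number of sets. So a node $u$ of $H$ has sets $\Gamma_i(u)$ for $0\le i<2^I$, and all of them lie in its component of $H$.

**Lemma 6.** *For every target $Z$ of $H$ there is a branch such that, for all $u,v\in Z$, we have $\Gamma_0(u)\ne\emptyset$ and*
$$\Gamma_i(u)\subseteq\Gamma_{i+1}(v)\qquad(0\le i<2^I-1).$$

*Proof.* We prove the corresponding statement for every graph $G$ in the tree and every target $Z$ of $G$, by induction from the leaves. At a leaf, $\Gamma_0(u)$ is nonempty and there is no inclusion to check. Otherwise, let $j$ be the level of $G$, and let $Z^+$ be the set of nodes within distance $h$ of $Z$.

*Case (1): $Z^+$ contains a heavy node.* Then $j<J$, since no node is heavy at level $J$. The heavy node is within distance $2h$ of every node of $Z$, and it has a neighbor in $A_{j+1}$. So every node of $Z$ has a leader. These leaders form a target of the contraction, because paths inside $Z$ map to walks that are no longer. The induction hypothesis for that target gives the claim.

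*Case (2): all nodes of $Z^+$ are light.* The set $Z^+$ induces a connected subgraph of $G$ of diameter at most $3h$. It is therefore a target of the cube. Take the branch that the induction hypothesis gives for $Z^+$, and let $u,v\in Z$.

We have $\Gamma_0(u)=\Gamma'_0(u)\ne\emptyset$. Since $u$ is within distance $h$ of $v$,
$$\Gamma_{2i}(u)=\Gamma'_i(u)\subseteq\Gamma_{2i+1}(v).$$
Every node $z$ within distance $h$ of $u$ belongs to $Z^+$, so $\Gamma'_i(z)\subseteq\Gamma'_{i+1}(v)$ whenever the latter set is defined. Taking the union over $z$ gives
$$\Gamma_{2i+1}(u)\subseteq\Gamma'_{i+1}(v)=\Gamma_{2i+2}(v).\qquad∎$$

**Step (3): Choosing anchors.** Draw $\lceil\lambda\log^2N\rceil$ independent uniformly random orderings of the nodes of $H$. For every ordering, branch and index $i$, the first element of $\Gamma_i(u)$ becomes an anchor of $u$, if this set is nonempty. Each node receives $\tilde O(\lambda)$ anchors.

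The first elements satisfy the recurrences of Step (2), with minimum in place of union. So they can be computed from the leaf upward, in $O(1)$ rounds per graph. There are $\tilde O(\lambda)$ such computations, each on graphs of size $\tilde O(\lambda N)$. In parallel they take $O(\log\ell)$ rounds and load $\tilde O(\lambda^2N/p)=\tilde O(N^{1+1/\ell}/p)$.

**Lemma 7.** *For every fixed target $Z$ of $H$, with high probability the nodes of $Z$ have a common anchor.*

*Proof.* Take the branch given by Lemma 6, and fix $z\in Z$. The sets
$$\Gamma_0(z)\subseteq\Gamma_2(z)\subseteq\dots\subseteq\Gamma_{4\ell}(z)$$
have sizes between $1$ and $N=\lambda^{2\ell}$. So for some odd $i$, we have $|\Gamma_{i+1}(z)|\le\lambda|\Gamma_{i-1}(z)|$. By Lemma 6, every $u\in Z$ satisfies
$$\Gamma_{i-1}(z)\subseteq\Gamma_i(u)\subseteq\Gamma_{i+1}(z).$$

The orderings are independent of these sets. In each ordering, the first element of $\Gamma_{i+1}(z)$ lies in $\Gamma_{i-1}(z)$ with probability at least $1/\lambda$. When it does, it is the first element of $\Gamma_i(u)$ for every $u\in Z$. All the orderings fail with probability at most $\exp(-\log^2N)$. ∎

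### 4.3 The join algorithm

For each of the constantly many sets $F\subsetneq\mathcal E$, compute anchors in $H_F$. Make one copy of each tuple for each of its distinct anchors. The copies with the same anchor form a *bucket*. There are $\tilde O(\lambda\cdot\mathrm{IN})$ copies in all, and for now we keep them evenly spread.

Use sum-by-key to compute the bucket sizes. Choose the set $F$ that minimizes the size of the largest bucket plus $\sum_{e\in F}|R(e)|$. Each bucket lies within one component, so by Lemma 5 this minimum is at most $2L_{\rm part}$.

Broadcast the relations in the chosen $F$. Use prefix sums to assign whole buckets to servers, so that each server gets at most the average number of copies plus one bucket.

There are at most $\mathrm{IN}^m$ results. By Lemma 7 and a union bound, with high probability the tuples that any result uses in $\mathcal T_F$ lie in a common bucket. Its other tuples belong to relations in $F$ and have been broadcast. So every result is emitted, and we obtain the following theorem.

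**Theorem 3.** *Let $\mathcal Q$ be an acyclic join and let $\mathrm{IN}\ge p^{1+\epsilon}$. For every integer $\ell$ with $2\le\ell\le\log\mathrm{IN}$, there is a randomized algorithm that, with high probability, computes $\mathcal Q$ on any instance $\mathcal R$ in $O(\log\ell)$ rounds with load*
$$O\big(L_{\rm part}(p,\mathcal R)\big)+\tilde O\big(\mathrm{IN}^{1+1/\ell}/p\big).$$

Together with Theorem 2, this determines the number of rounds needed to approach $L_{\rm part}$.

**Corollary 2.** *Assume Conjecture 1. Let $\mathcal Q$ be acyclic but not r-hierarchical, let $c>1$, and let $2\le\ell\le\log p/\log\log p$. For tuple-based algorithms, $\Theta(\log\ell)$ rounds are necessary and sufficient to achieve load $\tilde O(p^{1/\ell})\cdot L_{\rm part}$ on all instances with $\mathrm{IN}=\Theta(p^c)$. In particular, load $\tilde O(L_{\rm part})$ takes $\Theta(\log\log p)$ rounds.*

*Proof.* For the upper bound, apply Theorem 3 with $\lceil c\ell\rceil$ in place of $\ell$, and use $L_{\rm part}\ge\mathrm{IN}/p$.

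For the lower bound, suppose that $q$ rounds suffice. We may assume $q\le\log p$. Take $\Delta=\lceil q\,p^{1/\ell}\log^bp\rceil$, with the constant $b$ large enough that the conclusion of Theorem 2 would contradict the assumed load. Then the hypothesis of that theorem must fail, so $2^{Cq}\log\Delta>\log p$. Since $\log\Delta=O((\log p)/\ell)$, we get $2^{Cq}=\Omega(\ell)$, and hence $q=\Omega(\log\ell)$. ∎

**Remarks.**

1. The algorithm can be made to emit each result exactly once. Send each tuple with its list of anchors, and emit a result only from the bucket of its smallest common anchor. The load becomes $\tilde O(\lambda L_{\rm part}+\lambda^2\,\mathrm{IN}/p)$, so Corollary 2 is unchanged.
2. For acyclic joins, Theorem 1 does not depend on competitors that are tailored to one instance. Given a constant-round algorithm, let $\gamma$ be its exponent in Theorem 1. With a constant $\ell>2c/\gamma$, the algorithm of Theorem 3 also uses constantly many rounds, and it is better by a factor $\tilde\Omega(p^{\gamma/2})$ on the hard instances.
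3. We do not know whether, for each $\varepsilon>0$, some constant-round algorithm has ratio $p^{\varepsilon}$ against $\mathrm{OPT}$ on all instances of the line-3 join. By Theorem 3, a negative answer for inputs of size polynomial in $p$ must use instances on which $L_{\rm part}$ is polynomially larger than $\mathrm{OPT}$.
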